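# Deciding the Data Complexity of Connected Non-Linear Monadic Datalog Queries with Next-Time Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the data complexity of connected monadic datalog queries with the LTL operators $\bigcirc/\bigcirc^-$ (next/previous moment) and arbitrary non-linear recursion. The operators $\Diamond/\Diamond^-$ are allowed on unary atoms only, predicates have positive arity, and timestamps are written in unary. Every such query is in $\mathrm{AC}^0$, in $\mathrm{ACC}^0\setminus\mathrm{AC}^0$, or complete for one of $\mathrm{NC}^1$, L, NL and P under constant-depth Turing reductions, and an algorithm determines which. This settles two questions of Artale, Gnatenko, Ryzhikov and Zakharyaschev. We translate a query into an equivalent constraint satisfaction problem with a finite domain and relations of unbounded arity. The main step is a duality theorem that is uniform in the arity: if a constraint language is preserved by a set function and fails the algebraic condition for simulating Horn satisfiability, then its unsatisfiable instances have tree obstructions of bounded Strahler number.

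## 1 Introduction

We study monadic datalog in which body atoms may carry the operators $\bigcirc$ and $\bigcirc^-$ of linear temporal logic LTL. Databases consist of timestamped facts, and rules apply at every integer moment. As in Artale et al. [1], this language is denoted $\mathit{datalog}_m^{\bigcirc}$. A query is *connected* if all its rule bodies are, and *linear* if no body has two intensional (IDB) atoms.

**Example 1.** Suppose a disease is caught by visiting the same patient on two consecutive days:

$$\begin{aligned}
\mathit{Ill}(X)&\leftarrow \mathit{Positive}(X),\\
\mathit{Ill}(X)&\leftarrow \mathit{Untreated}(X)\wedge\bigcirc^-\mathit{Ill}(X),\\
\mathit{Ill}(X)&\leftarrow \mathit{visits}(X,Y)\wedge\bigcirc^-\mathit{visits}(X,Y)\wedge \mathit{Ill}(Y)\wedge\bigcirc^-\mathit{Ill}(Y).
\end{aligned}$$

A treated patient can be ill on two consecutive days for independent reasons. This gives AND gates, and the query is P-complete. If $\mathit{Untreated}(X)$ is deleted, the atom $\mathit{Ill}(Y)$ becomes redundant and the query is NL-complete. If the third rule is deleted, the query is in $\mathrm{AC}^0$. ⊣

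Our problem is to compute, from a query, the exact data complexity of answering it. For plain monadic datalog, boundedness is decidable [8]. The search for the border between parallelisable and P-complete programs goes back to [2, 18]. Lutz and Sabellek [16] obtained a decidable $\mathrm{AC}^0$/NL/P trichotomy for queries mediated by $\mathcal{EL}$ ontologies, and left open the extension to inverse roles. For propositional LTL queries, the classification inside $\mathrm{NC}^1$ is decidable [14].

Artale et al. [1] combined the two dimensions. They showed that a connected *linear* $\mathit{datalog}_m^{\bigcirc}$ query is in $\mathrm{AC}^0$, in $\mathrm{ACC}^0\setminus\mathrm{AC}^0$, $\mathrm{NC}^1$-complete or L-hard, and that these cases can be recognised. They also showed that $\Diamond$ on binary atoms makes the problem undecidable. Their first two open questions ask whether decidability holds without such uses of $\Diamond$, and whether it holds without linearity.

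We answer both questions and also classify the L-hard queries. Our results are the following.

- Every connected $\mathit{datalog}_m^{\bigcirc}$ query, with predicates of positive arity and unary timestamps, is in $\mathrm{AC}^0$, in $\mathrm{ACC}^0\setminus\mathrm{AC}^0$, or complete for $\mathrm{NC}^1$, L, NL or P under constant-depth Turing reductions (Theorem 15).
- A correct case can be computed from the query.
- Both statements remain true with $\Diamond/\Diamond^-$ on unary atoms.

Thus non-linear recursion in these queries produces no complexity strictly between NL and P.

The proof uses constraint satisfaction problems (CSPs). For *finite* constraint languages, Larose and Tesson [15] gave algebraic hardness conditions and conjectured matching upper bounds. Barto, Kozik and Willard [5] proved membership in NL for languages with a near-unanimity polymorphism, and Kazda [13] reduced the conjecture for L to the one for NL. Obstructions that are trees of bounded pathwidth were studied in [7].

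Time raises two further difficulties. First, an object may have neighbours at arbitrarily many moments, and a rule such as
$$D(X)\leftarrow R(X,Y)\wedge C(Y)\wedge\bigcirc D(X)$$
may need all of them. Our languages are therefore infinite. Even if every finite sublanguage is in NL, that alone gives no algorithm for the query. We prove a bound on obstructions that does not depend on arity. Second, the obvious CSP, whose variables are pairs (object, moment), can be much harder than the query, because its instances may let timelines branch. We instead turn objects into constraints and their connections into variables, with a domain chosen so that *every* instance can be realised by a database.

Section 2 gives definitions and the cited results. Section 3 constructs the CSP, Section 4 proves the duality theorem, and Section 5 derives the classification. Four technical proofs are in the appendices.

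## 2 Preliminaries

### 2.1 Temporal Datalog

All predicates have positive arity. A *temporal database* $\mathcal D$ is a finite set of extensional (EDB) atoms $R(\bar d,\ell)$ with timestamps $\ell$ in an interval of $\mathbb Z$. As in [1], the length of this interval counts towards the size of $\mathcal D$.

A *rule* has a unary IDB atom as its head. Its body is a conjunction of atoms $\bigcirc^cR(\bar Z)$, with $c\in\mathbb Z$, and contains the head variable. Such an atom holds at $\ell$ if $R(\bar Z)$ holds at $\ell+c$. The *Gaifman graph* of a body joins variables that share an atom. A program is *connected* if all these graphs are. The *answers* to a query $(\pi,G)$ are the pairs $(d,\ell)$ for which $G(d)$ holds at $\ell$ in the least model of $\pi$ and $\mathcal D$ over $\mathbb Z$.

If $\varphi(X)$ is a unary atom, possibly with temporal operators, then $\Diamond\varphi(X)$ can be replaced by a fresh atom $Q(X)$ with the rules $Q(X)\leftarrow\bigcirc\varphi(X)$ and $Q(X)\leftarrow\bigcirc Q(X)$. The same works for $\Diamond^-$. So these operators need no further attention.

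An *$\mathrm{AC}^0$ reduction* is a uniform family of constant-depth polynomial-size circuits with oracle gates. Hardness and equivalence refer to these reductions. Each of $\mathrm{AC}^0$, $\mathrm{ACC}^0$, $\mathrm{NC}^1$, L, NL and P is closed under them.

### 2.2 Constraints

A *constraint language* $\Gamma$ is a possibly infinite set of relations on a finite set $A$. Nullary relations are allowed. An *instance* has finitely many variables and a set of constraints $R(v_1,\dots,v_n)$ with $R\in\Gamma$. The problem $\mathrm{CSP}(\Gamma)$ asks whether a finite instance has a solution. Every unsatisfiable instance contains a finite unsatisfiable one.

A *pattern* of an instance $I$ is a finite bipartite tree whose nodes are labelled by variables and by constraints of $I$, with at least one constraint node. A node labelled $R(v_1,\dots,v_n)$ has exactly $n$ neighbours, one per position, labelled $v_1,\dots,v_n$. We read a pattern as an instance on its variable nodes. It *defines*, on any tuple of these nodes, the projection of its solution set. An *obstruction* is an unsatisfiable pattern.

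A *set function* $f$ maps non-empty subsets of $A$ to $A$. It *preserves* $R$ if $(f(\mathrm{pr}_1T),\dots,f(\mathrm{pr}_nT))\in R$ for every non-empty $T\subseteq R$. It is *idempotent* if $f(\{a\})=a$ for all $a$.

*Arc consistency* starts with $A_v^0=A$. It puts $a$ into $A_v^{i+1}$ if, for every occurrence of $v$ in a constraint, the relation has a tuple with $a$ at that position and with every other entry in the set $A_u^i$ of its variable $u$. By induction, $A_v^i$ contains the value of $v$ in every solution. Also, each of its elements extends to a solution of any pattern that is rooted at a node labelled $v$ and has at most $i$ constraint nodes on each branch.

**Fact 2** [9, 10]. *If a set function preserves $\Gamma$, then the following are equivalent for an instance: it is unsatisfiable; it has an obstruction; it has a false nullary constraint or some $A_v^i$ is empty.*

The operations preserving $\Gamma$ form the clone $\mathrm{Pol}(\Gamma)$ of *polymorphisms*. A set function $f$ preserves $\Gamma$ exactly when all operations $f(\{x_1,\dots,x_n\})$ are polymorphisms. We call $\Gamma$ a *core* if its unary polymorphisms are permutations. A *minion homomorphism* between clones is a map that preserves arities and commutes with substituting variables for variables.

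A *cut* of a clone is a set $K$ of its binary operations, written in the variables $x,y$, such that for all unary $u$ and ternary $q$ in the clone:

- (C1) $u(y)\in K$ and $u(x)\notin K$;
- (C2) if $q(x,x,y)\in K$, then $q(x,y,y)\in K$.

The cut is *prime* if moreover:

- (C3) if $q(x,y,y)\in K$, then $q(x,x,y)\in K$ or $q(x,y,x)\in K$.

A cut of $\Gamma$ means a cut of $\mathrm{Pol}(\Gamma)$. Cuts and prime cuts are convenient forms of the NL-hardness and P-hardness conditions of [15].

The preimage of a (prime) cut under a minion homomorphism is a (prime) cut. Hence each of the following steps preserves the absence of cuts, and the absence of prime cuts:

- enlarging a clone, or restricting it to a non-empty invariant subset;
- passing from $\Gamma$ to its restriction $\Gamma^\varepsilon$ to the image of a unary polymorphism $\varepsilon=\varepsilon\circ\varepsilon$ (use $p\mapsto\varepsilon\circ p$);
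- passing from a core to its idempotent polymorphisms (use $p\mapsto\hat p^{-1}\circ p$, where $\hat p(x)=p(x,\dots,x)$).

Passing to $\Gamma^\varepsilon$ does not change the satisfiability of any instance or pattern.

**Fact 3** [6]. *If $\Gamma,\Gamma'$ are finite languages and there is a minion homomorphism $\mathrm{Pol}(\Gamma)\to\mathrm{Pol}(\Gamma')$, then $\mathrm{CSP}(\Gamma')$ is logspace reducible to $\mathrm{CSP}(\Gamma)$.*

A *path instance* has variables $v_1,\dots,v_n$, one unary constraint on each $v_i$, and one binary constraint on each $(v_i,v_{i+1})$. A *path test* is an algorithm that rejects no satisfiable instance, and rejects every instance into which an unsatisfiable path instance maps homomorphically.

**Fact 4** [13, Observation 2.5 and Section 6]. *Suppose a finite language has Hagemann–Mitschke polymorphisms, that is, $p_1,\dots,p_n$ with*
$$p_1(x,y,y)=x,\qquad p_i(x,x,y)=p_{i+1}(x,y,y),\qquad p_n(x,x,y)=y.$$
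*Then some symmetric datalog program rejects all unsatisfiable path instances and no satisfiable instance.*

Datalog derivations are preserved by homomorphisms, and symmetric datalog can be evaluated in L by [17]. So such a language has a path test in L.

**Fact 5** [4]. *Every regular language is in $\mathrm{AC}^0$, in $\mathrm{ACC}^0\setminus\mathrm{AC}^0$, or $\mathrm{NC}^1$-complete. A correct case can be computed from an automaton.*

## 3 Constraint Languages for Queries with $\bigcirc$

**Theorem 6.** *For every connected $\mathit{datalog}_m^{\bigcirc}$ query $(\pi,G)$, the language $\Gamma_\pi$ defined below is preserved by a set function, and answering $(\pi,G)$ is equivalent to $\mathrm{CSP}(\Gamma_\pi)$.*

Add a fresh unary EDB predicate *Mark*. Call a database *consistent* if no marked pair $(d,\ell)$ is an answer. Deciding consistency is equivalent to answering the query.

We first split rules at cut vertices, following Feder and Vardi [10]. A *block* $\beta(X_1,\dots,X_k)$ is a non-empty conjunction of EDB atoms $\bigcirc^cR(\bar Z)$, each with at least two distinct variables, whose Gaifman graph is connected and has no cut vertex. A *vertical* rule has a body consisting of a block and of IDB atoms, without temporal operators, on the variables of the block. Vertical rules are applied only to tuples of pairwise distinct objects. A *horizontal* rule has a single variable.

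**Lemma 7.** *One can compute a program of horizontal and vertical rules with the same answers for $G$ as $\pi$.*

The proof is in Appendix A. Assume that $\pi$ has this form and, adding a dummy rule if necessary, that it has a block. Let $\delta$ bound the absolute values of the offsets $c$ in blocks. A *match* of $\beta$ is a tuple of distinct objects together with a moment at which they satisfy $\beta$. Let $\mathcal D_\beta$ be $\beta$ read as a database, with reference moment $0$. Every match of a block in $\mathcal D_\beta$ has its moment in $[-2\delta,2\delta]$.

**Runs.** A *timeline* $\tau$ is a finite set of pairs $(R,\ell)$. It records the EDB atoms $R(d,\dots,d,\ell)$ of one object. A *run* on $\tau$ assigns to each $\ell\in\mathbb Z$ a set $\rho(\ell)$ of IDB predicates, so that the horizontal rules hold and $G\notin\rho(\ell)$ whenever $(\mathit{Mark},\ell)\in\tau$. Its *window* at $\ell$ is
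$$\rho[\ell]=(\rho(\ell-2\delta),\dots,\rho(\ell+2\delta)).$$
Let $\mathcal W$ be the set of windows of runs on the empty timeline. Every run is also a run on the empty timeline.

A tuple in $\mathcal W^k$ is *$\beta$-compatible* if placing these windows on the objects of $\mathcal D_\beta$, centred at $0$, satisfies all vertical rules. Since the rules are Horn, runs and compatible tuples are closed under pointwise intersection.

A database is consistent if and only if its objects have runs whose windows are compatible at every match. Indeed, if it is consistent, the least model provides such runs. Conversely, such runs form a model in which no marked pair satisfies $G$.

**The language.** A *$\beta$-box* is a tuple $(S_1,\dots,S_k)$ of non-empty subsets of $\mathcal W$, its *sides*, such that all tuples in $S_1\times\dots\times S_k$ are $\beta$-compatible. The domain $A$ is the disjoint union, over all blocks $\beta$, of the sets of $\beta$-boxes. It is non-empty, because windows containing all IDB predicates are compatible.

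A *port* is a triple $(\beta,i,\ell)$, where $i$ indexes a variable of $\beta$ and $\ell\in\mathbb Z$. For every timeline $\tau$ and every list of ports $(\beta_j,i_j,\ell_j)$, $1\le j\le n$, the language $\Gamma_\pi$ has the following relation. It contains $(a_1,\dots,a_n)$ if each $a_j$ is a $\beta_j$-box and some run $\rho$ on $\tau$ has $\rho[\ell_j]$ in side $i_j$ of $a_j$ for all $j$. In an input instance, a relation is presented by its timeline and ports, with timestamps in unary.

*Proof of Theorem 6.* Given a database, introduce a variable for each match. For each object $d$, introduce one constraint. It has the timeline of $d$ and, for each match of a block $\beta$ at $\ell$ with $d$ in position $i$, the port $(\beta,i,\ell)$ occupied by that match. Compatible runs give a solution in which all sides are singletons. Conversely, the runs witnessing a solution are compatible. This reduces consistency to $\mathrm{CSP}(\Gamma_\pi)$. The opposite reduction is Lemma 8 below.

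For a non-empty set $\mathcal S$ of $\beta$-boxes, let side $i$ of $f(\mathcal S)$ consist of the intersections $\bigcap Y$, where $Y$ is contained in the union of the $i$th sides of the boxes in $\mathcal S$ and meets each of these sides. On sets that mix blocks, define $f$ arbitrarily.

To see that $f(\mathcal S)$ is a box, take such sets $Y_1,\dots,Y_k$. The tuples of $Y_1\times\dots\times Y_k$ that lie in some box of $\mathcal S$ project onto every $Y_i$. Their intersection is therefore $(\bigcap Y_1,\dots,\bigcap Y_k)$, which is thus compatible.

Finally, given a set of tuples of a relation of $\Gamma_\pi$, choose a witnessing run for each. The intersection of these runs witnesses the tuple obtained by applying $f$. ∎

**Lemma 8.** *$\mathrm{CSP}(\Gamma_\pi)$ reduces to consistency.*

This lemma is the reason for using boxes. A variable may occur many times on each side, and we simulate it by connecting these occurrences in all possible combinations. Appendix A gives the proof.

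A *test* is a word whose $\ell$th letter consists of a set of EDB predicates and a set of triples $(\beta,i,S)$ with $S\subseteq A$. It describes a timeline and ports $(\beta,i,\ell)$, hence a relation of $\Gamma_\pi$, together with a set $S$ for each coordinate. The test *succeeds* if the relation meets the product of these sets. Shifting all timestamps, or repeating a port with the same set, does not affect success.

Let $\mathcal U$ consist of $A$ and all sets defined by patterns over $\Gamma_\pi$. Let $\mathcal E$ consist of the binary relations that such patterns define on two distinct nodes.

**Lemma 9.** *The successful tests form a regular language. An automaton for it, the families $\mathcal U$ and $\mathcal E$, and the polymorphisms of $\Gamma_\pi$ of any given arity can be computed.*

*Proof.* Success means that there is a run satisfying conditions that each involve boundedly many consecutive moments. An automaton guesses the run. A segment extends infinitely over the empty timeline exactly when it leads to a cycle in the finite graph of legal segments. This determines $\mathcal W$ and the initial and final states.

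For an $n$-ary operation $q$, consider words with entries $(\beta,i,a_1,\dots,a_n)$. Such a word gives $n+1$ tests, with the sets $\{a_1\},\dots,\{a_n\}$ and $\{q(\bar a)\}$ respectively. The operation is a polymorphism exactly when success of the first $n$ tests always implies success of the last. This is an inclusion of regular languages.

The family $\mathcal U$ is generated from $A$ by intersections and by projecting a relation of $\Gamma_\pi$ to one coordinate after restricting the others to members of $\mathcal U$. The family $\mathcal E$ is generated under composition by the projections to two coordinates, with all coordinates restricted to members of $\mathcal U$. Whether a given relation arises as such a projection is an emptiness question for a Boolean combination of regular languages. So both families can be computed by saturation. ∎

## 4 Obstructions of Bounded Rank

The *rank*, or Strahler number, of a rooted tree is the least $r\ge1$ such that deleting some path that starts at the root leaves only subtrees of rank less than $r$. The rank of an unrooted tree is the maximum over all choices of root. A language has *bounded rank* if, for some $r$, each of its unsatisfiable instances has an obstruction of rank at most $r$.

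**Theorem 10.** *Let $\Gamma$ be a possibly infinite constraint language on a finite set. If $\Gamma$ is preserved by a set function and has no prime cut, then it has bounded rank.*

The proof eliminates the variables that a pattern of small rank confines to a proper subset of the domain. The relations induced on the remaining variables turn out to be preserved by an additional set function. This lets us either shrink the domain or increase the number of idempotent set functions, and neither can go on forever. We need four lemmas. Lemmas 11 and 13 are proved in Appendix B.

**Lemma 11.** *Passing to a subtree does not increase rank, and attaching leaves increases it by at most one. A tree that is a union of $m$ paths with a common endpoint has rank at most $m+1$. If a tree is partitioned into subtrees of rank at most $k$, and contracting them gives a tree of rank at most $r$, then its rank is at most $r(k+1)$.*

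Let $I$ be an instance with domain $B$, and let $X$ be a set of its variables. For $h\colon X\to B$, let $I[h]$ be the instance on the other variables obtained by substituting $h$. Let $I_X^r$ be the instance on $X$ that has a constraint for each pattern of $I$ of rank at most $r$ and each tuple of distinct leaves labelled in $X$. This constraint imposes on the labels the relation defined on those leaves.

**Lemma 12.**

*(a) If $I_X^r$ has an obstruction of rank at most $s$, then $I$ has one of rank at most $s(r+1)$.*

*(b) If $I[h]$ has an obstruction of rank at most $r$ for every $h\colon X\to B$, then $I_X^{r+1}$ is unsatisfiable.*

*Proof.* For (a), replace each constraint node by its defining pattern and apply Lemma 11. For (b), take the obstruction of $I[h]$ and restore the substituted positions as leaves. The resulting pattern gives a constraint of $I_X^{r+1}$ that $h$ violates. ∎

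The next lemma extracts what we need from the absence of prime cuts.

**Lemma 13.** *Let $\mathcal C$ be an idempotent clone without a prime cut on a finite set $B$ with $|B|\ge2$. Let $f$ be a set function whose operations $f(\{x_1,\dots,x_n\})$ lie in $\mathcal C$. Then there are an operation $j(x;y_1,\dots,y_k)$ in $\mathcal C$ and elements $a,b\in B$ such that*
$$j(x;x,\dots,x,y,x,\dots,x)=x\tag{1}$$
*for all $x,y$ and every position of $y$ after the semicolon, and*
$$j(a;b,\dots,b)=b,\qquad f(\{a,b\})\ne a.\tag{2}$$

For such an operation $j$ and $c\in B$, put
$$\Lambda_0(c)=B,\qquad\Lambda_{d+1}(c)=j(c;\Lambda_d(c),\dots,\Lambda_d(c)).$$
These sets decrease to a limit $\Lambda^j(c)$. By (2), $b\in\Lambda^j(a)$.

The following interpolation argument is modelled on the Baker–Pixley theorem [3].

**Lemma 14.** *Let $j$ satisfy (1) and preserve the relations of $I$, and let $m\ge k$. Suppose that every constraint of $I$ projects onto $B$ at each position whose variable is outside $X$. Let $J=I[h]$, where $h\colon X\to B$. Let $Y$ be the set of variables $v$ of $J$ such that every pattern of $J$ of rank at most $m+2$ defines $B$ at each leaf labelled $v$.*

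*Then every relation $Q$ of every $J_Y^r$ has the following property. For each $s\in Q$, each coordinate $u$ and each $b\in\Lambda^j(s_u)$, there is $t\in Q$ with $t_u=b$ and $t_w\in\Lambda^j(s_w)$ for all $w$.*

*Proof.* Let the pattern $P$ of $J$ define $Q$. Restore the substituted positions as leaves, and call these leaves *sources*. This gives a pattern $\hat P$ of $I$. Extend $s$ to a solution of $\hat P$ that agrees with $h$ on the sources. We prove the following by induction on $d$.

> For each set $S$ of at most $m+d$ sources and each $b\in\Lambda_d(s_u)$, the pattern $\hat P$ has a solution $t$ that agrees with $s$ on $S$ and satisfies $t_u=b$ and $t_w\in\Lambda_d(s_w)$ at all variable nodes $w$.

Let $d=0$. Take the paths in $P$ from $u$ to the constraint nodes adjacent to $S$, together with all neighbours in $P$ of the constraint nodes on these paths. This is a pattern of $J$ of rank at most $m+2$, with $u$ as a leaf. Since the label of $u$ is in $Y$, it has a solution with value $b$ at $u$. (If $S$ is empty, start from $u$ alone.) Extend this solution outwards to $\hat P$. Every further constraint node is entered through a variable outside $X$, where its projection is $B$, so the extension never fails.

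For the step from $d$ to $d+1$, write $b=j(s_u;b_1,\dots,b_k)$ with $b_i\in\Lambda_d(s_u)$. Choose sets $S_1,\dots,S_k\subseteq S$ of size at most $m+d$ such that each element of $S$ is missing from at most one of them. This is possible: if $|S|=m+d+1$, remove a different element for each $i$, and otherwise take $S_i=S$. Let $t_i$ be the solution for $S_i$ and $b_i$, and put $t=j(s;t_1,\dots,t_k)$. By (1), $t$ agrees with $s$ on $S$. The other requirements hold by the definition of $\Lambda_{d+1}$.

Finally, take $d$ so large that $S$ can contain all sources and $\Lambda_d=\Lambda^j$. ∎

*Proof of Theorem 10.* Suppose that there is a counterexample. Choose one with the smallest domain $B$ and, subject to this, with the largest set $\Phi$ of idempotent set functions preserving it. On a one-element domain, an unsatisfiable instance has an empty relation, so $|B|\ge2$.

*Step 1: normalisation.* Every counterexample on $B$ is a core. Otherwise an idempotent power $\varepsilon$ of a non-injective unary polymorphism gives a smaller counterexample $\Gamma^\varepsilon$, preserved by $\varepsilon\circ f$ whenever $f$ preserves $\Gamma$.

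If a set function $f$ preserves a core, then $c\mapsto f(\{c\})$ is a permutation whose inverse is a polymorphism. Composing $f$ with this inverse gives an idempotent set function $f^\circ$ preserving the core. In particular, $\Phi\ne\emptyset$.

The clone $\mathcal C$ of idempotent polymorphisms of $\Gamma$ has no prime cut. Enlarge $\Gamma$ to the set of all $\mathcal C$-invariant relations. It is still a counterexample, with the same $\Phi$, and it is now closed under forming $I[h]$ and $I_X^r$.

*Step 2: confined variables.* We claim that there is $r_0$ such that an unsatisfiable instance has an obstruction of rank at most $r_0$ whenever each of its variables carries a unary constraint different from $B$.

An empty unary constraint is an obstruction by itself. Let $C_1,\dots,C_p$ be the non-empty proper subsets of $B$ in $\Gamma$. By induction on $i$, we find a bound for instances in which every variable carries one of $C_1,\dots,C_i$. For $i=0$ there are no variables, so some nullary constraint is false.

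Let $r$ be the bound for $i-1$, and let $X$ be the set of variables carrying $C_i$. The bound $r$ applies to each $I[h]$, so $I_X^{r+1}$ is unsatisfiable by Lemma 12(b). Restrict its relations to $C_i$. By the minimality of $B$, the restriction of $\Gamma$ to $C_i$ has bounded rank, so we obtain an obstruction of bounded rank. Attaching the constraint $C_i$ to every variable node turns it into an obstruction of $I_X^{r+1}$. Lemma 12(a) completes the induction.

*Step 3: a new set function.* For each $f\in\Phi$, take $j_f,a_f,b_f$ from Lemma 13. Let $m$ bound the arities of all the $j_f$. Draw an arrow $c\to c'$ if $c'\in\Lambda^{j_f}(c)$ for some $f$. Let ${\uparrow}S$ be the set reachable from $S$ by zero or more arrows. Fix $f_0\in\Phi$ and put
$$g(S)=f_0({\uparrow}S).$$
Let $\Gamma'$ consist of the relations of $\Gamma$ preserved by $g$. It has no prime cut and is preserved by every member of $\Phi$.

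Suppose that $\Gamma'$ is a counterexample. Then it is a core, so $g^\circ$ is defined and preserves it. Since $a_f\to b_f$, for every $f\in\Phi$ we have
$$g^\circ(\{a_f,b_f\})=g^\circ(\{a_f\})=a_f\ne f(\{a_f,b_f\}).$$
Thus $g^\circ\notin\Phi$, contrary to the maximality of $\Phi$. Hence $\Gamma'$ has bounded rank, say with bound $r_1$.

*Step 4: arbitrary instances.* Let $I$ be an unsatisfiable instance over $\Gamma$. Let $X$ be the set of variables at which some constraint has a projection different from $B$. Fix $h\colon X\to B$, put $J=I[h]$, and define $Y$ as in Lemma 14.

Every relation $Q$ of every $J_Y^r$ belongs to $\Gamma'$. To see this, take a non-empty $T\subseteq Q$ and put
$$T'=\{t\in Q: \text{there is }s\in T\text{ with }t_w\in{\uparrow}\{s_w\}\text{ for all }w\}.$$
Repeated use of Lemma 14 gives $\mathrm{pr}_uT'={\uparrow}\mathrm{pr}_uT$ for every $u$. Applying $g$ to $T$ is therefore the same as applying $f_0$ to $T'$, and yields a tuple of $Q$.

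For each variable $v$ of $J$ outside $Y$, some pattern of rank at most $m+2$ defines a proper subset of $B$ at a leaf labelled $v$. Add these subsets to $J$ as unary constraints, obtaining $J^+$. Step 2 applies to $J^+[h']$ for every $h'\colon Y\to B$. So $(J^+)_Y^{r_0+1}$ is unsatisfiable by Lemma 12(b).

Replacing the added constraints by their defining patterns shows that $J_Y^{r_2}$ is unsatisfiable, where $r_2=(r_0+1)(m+3)$. This is an instance over $\Gamma'$. By Step 3 and Lemma 12(a), $J$ has an obstruction of rank at most $r_3=r_1(r_2+1)$.

Since $h$ was arbitrary, $I_X^{r_3+1}$ is unsatisfiable. By the choice of $X$, each of its variables carries a proper unary constraint. By Step 2 and Lemma 12(a), $I$ has an obstruction of rank at most $r_0(r_3+2)$. This bound does not depend on $I$, a contradiction. ∎

## 5 Decidability for Connected Queries with $\bigcirc$

A *wire* consists of a relation $E\in\mathcal E$, disjoint sets $U,W\in\mathcal U$, and elements $a\in U$ and $b\in W$, such that $(a,a),(b,b)\in E$ and every $E$-successor of an element of $U$ lies in $U$. Let $\mathcal L_\pi$ be the regular language of successful tests all of whose sets belong to $\mathcal U$.

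**Theorem 15.** *Let $(\pi,G)$ be a connected $\mathit{datalog}_m^{\bigcirc}$ query as in Section 2.1, possibly with $\Diamond/\Diamond^-$ on unary atoms. Under $\mathrm{AC}^0$ reductions, its data complexity is as follows.*

| Condition on $\Gamma_\pi$ | Data complexity |
|---|---|
| no wire | that of $\mathcal L_\pi$: in $\mathrm{AC}^0$, in $\mathrm{ACC}^0\setminus\mathrm{AC}^0$, or $\mathrm{NC}^1$-complete |
| a wire and no cut | L-complete |
| a wire and a cut, but no prime cut | NL-complete |
| a wire and a prime cut | P-complete |

*A correct one of the six cases can be computed from the query.*

We start with the first row. The next two lemmas adapt the dichotomy between first-order definability and L-hardness from [15].

**Lemma 16.** *If there is a wire, then $\mathrm{CSP}(\Gamma_\pi)$ is L-hard.*

*Proof.* Undirected connectivity of two vertices $s,t$ is L-hard [12]. Given a graph, impose $E$ in both directions on each edge, $U$ on $s$ and $W$ on $t$, using fixed defining patterns. If $s$ and $t$ are connected, the value of $t$ must lie in $U\cap W=\emptyset$. Otherwise, assigning $a$ to the component of $s$ and $b$ to all other vertices extends to a solution. ∎

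**Lemma 17.** *If there is no wire, then $\mathrm{CSP}(\Gamma_\pi)$ is equivalent to $\mathcal L_\pi$.*

*Proof.* An unsatisfiable instance has an obstruction by Fact 2. Take one with the fewest constraint nodes, and a path $c_0,x_1,c_1,\dots,x_n,c_n$ in it, where the $x_i$ are variable nodes. Split the obstruction at $x_i$ into a left part, the branch containing $c_{i-1}$, and a right part, the rest. These parts define disjoint sets $U_i$ and $W_i$ at $x_i$. By minimality, the left part at $x_n$ has a solution $s$, and the right part at $x_1$ has a solution $s'$.

If $n>2^{|A|}|A|^2$, there are $i<i'$ with the same triple $(U_i,s(x_i),s'(x_i))$. The part between $x_i$ and $x_{i'}$ defines a relation $E$ that maps $U_i$ onto $U_{i'}=U_i$ and has loops at $s(x_i)$ and $s'(x_i)$. Together with $W_{i'}$, this is a wire. Hence every path has at most $N=2^{|A|}|A|^2+1$ constraint nodes. So $N$ rounds of arc consistency, together with a check of the nullary constraints, decide satisfiability.

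All sets $A_v^i$ belong to $\mathcal U$. Call two members of $\mathcal U$ *equivalent* if they meet the same members of $\mathcal U$. The empty set is equivalent only to itself. Equivalence respects intersections, since $\mathcal U$ is closed under them. Replacing one set in a test over $\mathcal U$ by an equivalent set does not change success, because the rest of the test defines a member of $\mathcal U$ at that coordinate.

We can therefore run arc consistency on equivalence classes. To find the class of a projection, put each $W\in\mathcal U$ in turn at that coordinate, put representatives at the other coordinates, and query $\mathcal L_\pi$. The class of an intersection depends only on which classes occur in it. Each round is thus an $\mathrm{AC}^0$ computation with oracle $\mathcal L_\pi$, and the number of rounds is constant. A nullary constraint takes one query.

Conversely, a test over $\mathcal U$ becomes an instance by taking its constraint and attaching a fixed defining pattern for each set other than $A$. ∎

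**Lemma 18.** *Suppose that there is a wire. If $\Gamma_\pi$ has a cut, then $\mathrm{CSP}(\Gamma_\pi)$ is NL-hard. If it has a prime cut, then $\mathrm{CSP}(\Gamma_\pi)$ is P-hard.*

*Proof.* For each ternary operation that is not a polymorphism, choose a relation that it violates. The resulting finite language $\Gamma_0\subseteq\Gamma_\pi$ has the same polymorphisms of arity at most three, and hence the same cuts. Let $K$ be a cut. Put $z_0=x$ and $z_1=y$, and for $p\in\mathrm{Pol}(\Gamma_0)$ define a Boolean operation by
$$\xi(p)(c_1,\dots,c_n)=1\iff p(z_{c_1},\dots,z_{c_n})\in K.$$
The map $\xi$ commutes with substitution of variables.

By (C1) and (C2), each $\xi(p)$ preserves $\{0\}$, $\{1\}$ and $\le$. The CSP of these relations is directed non-reachability, which is NL-complete. If (C3) holds too, each $\xi(p)$ is a disjunction of a non-empty set of its arguments. It then preserves all dual Horn clauses with at most three literals, whose CSP is P-complete.

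Fact 3 gives logspace reductions of these problems to $\mathrm{CSP}(\Gamma_0)$. By Lemma 16, the output bits of these reductions can themselves be computed in $\mathrm{AC}^0$ with oracle $\mathrm{CSP}(\Gamma_\pi)$. ∎

**Lemma 19.** *$\mathrm{CSP}(\Gamma_\pi)$ is in P. It is in NL if there is no prime cut, and in L if there is no cut.*

*Proof.* By Lemma 9, the projections needed by arc consistency can be computed in logarithmic space. Fact 2 then gives membership in P.

Suppose that there is no prime cut, and let $r$ be the bound from Theorem 10. Choose a unary polymorphism $\varepsilon=\varepsilon\circ\varepsilon$ with a smallest image $B$, and restrict all relations to $B$. The restricted language is a core. Let $\mathcal C$ be its clone of idempotent polymorphisms, and let $\Delta$ be the finite language of all unary and binary $\mathcal C$-invariant relations.

The language $\Delta$ has a path test in NL: guess a walk and maintain the set of values possible at its end. Now suppose that $\Gamma_\pi$ has no cut. Then $\mathcal C$ has none, so the closure of $\{y\}$ under (C2) contains $x$. The operations in a derivation of $x$ from $y$, in reverse order, are Hagemann–Mitschke operations. In this case $\Delta$ has a path test in L by Fact 4.

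Given an instance $I$, put $S_v^0=B$. From the sets $S^i_v$, form an instance $I_i$ over $\Delta$ as follows. Restrict each constraint of $I$ to these sets and include its projections to all ordered pairs of distinct positions. Give each variable $v$ a single unary constraint: the intersection of $S_v^i$ with all unary projections, at $v$, of the restricted constraints.

Let $I_i(v,a)$ be obtained by intersecting the unary constraint of $v$ with $\{a\}$. Let $S_v^{i+1}$ be the least $\mathcal C$-invariant set containing all $a$ for which the path test does not reject $I_i(v,a)$. Every solution of $I$ in $B$ stays within these sets.

We claim that each element of $S_v^i$ extends to a solution of every pattern that has rank at most $i$ when rooted at a node labelled $v$. The extendable values form an invariant set, so it suffices to consider $a$ such that $I_{i-1}(v,a)$ is not rejected.

Take a path from the root whose deletion leaves subtrees of rank less than $i$. Its variable nodes give a path instance that maps into $I_{i-1}(v,a)$ and is therefore satisfiable. We can thus satisfy all constraint nodes on the path, with $a$ at the root and all values in the sets $S^{i-1}$. Each remaining subtree has one of two forms:

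- It is rooted at a variable node that has just been assigned.
- It is rooted at a constraint node adjacent to a variable node on the path. Adding that variable node as the root does not change its rank.

In both cases the induction hypothesis extends the assignment. This proves the claim.

Consequently, $I$ is unsatisfiable exactly when a nullary constraint is false or some $S_v^r$ is empty. Each of the $r$ rounds is a logspace computation with the path test as an oracle. The bounds follow from $\mathrm L^{\mathrm L}=\mathrm L$ and $\mathrm L^{\mathrm{NL}}=\mathrm{NL}$ [12]. ∎

*Proof of Theorem 15.* The table follows from Theorem 6, Lemmas 16–19 and Fact 5. By Lemma 9, we can compute $\mathcal U$, $\mathcal E$, an automaton for $\mathcal L_\pi$ and all polymorphisms of arity at most three. Wires, cuts and prime cuts are then found by finite search. Fact 5 resolves the first row. ∎

All six cases occur. The first three arise from LTL queries [1, 14], undirected reachability is L-complete, and Example 1 provides the last two. Since the last five cases lie outside $\mathrm{AC}^0$, membership in $\mathrm{AC}^0$ is decidable without any complexity-theoretic assumption.

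**Corollary 20.** *Every connected plain monadic datalog query with predicates of positive arity is in $\mathrm{AC}^0$, or is complete for L, NL or P under $\mathrm{AC}^0$ reductions. A correct case can be computed.*

*Proof.* Without temporal operators, different moments do not interact. So the temporal and ordinary answering problems are equivalent, and a test succeeds exactly when each of its letters does. Hence $\mathcal L_\pi\in\mathrm{AC}^0$. ∎

## 6 Conclusions and Future Work

Connected monadic datalog with $\bigcirc/\bigcirc^-$ has a decidable classification into six cases. Each of them already occurs in LTL or in plain datalog, so combining the two dimensions creates no new data complexity, even with non-linear recursion. By [1], decidability cannot be extended to $\Diamond$ on binary atoms. We leave the following questions.

1. How hard is it to compute the classification? Our procedure involves several exponentials and has not been optimised.
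2. How large must the rank in Theorem 10 be? It bounds the number of nested reachability computations in Lemma 19, and so matters for evaluating queries by linear recursion.
3. Does the classification survive nullary EDB predicates? They let all objects read a common word, which the time shifts in the proof of Lemma 8 do not respect.

## A Proofs for Section 3

*Proof of Lemma 7.* Process each rule with at least two variables as follows.

- If its Gaifman graph has a cut vertex $Y$, choose a component of the graph without $Y$ that does not contain the head variable. Move the atoms meeting this component into a new rule with a fresh head $Q(Y)$, and put $Q(Y)$ in their place.
- Otherwise, keep the rule for use on distinct objects only, and add all rules obtained from it by a proper identification of variables.

Both steps preserve answers and connectedness. The rules that they leave to be processed have fewer variables, so the procedure terminates.

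Finally, in each rule with several variables, replace every atom that has only one distinct variable by a fresh IDB atom, defined by a horizontal rule. The remaining EDB atoms form a block. ∎

*Proof of Lemma 8.* Let $J$ be an instance. If a variable occurs at ports of two different blocks, then $J$ is unsatisfiable. Assume that this does not happen, and discard unused variables.

*Networks.* A *network* has *nodes*, each with a timeline, and *links* of the form
$$(\beta;(c_1,\ell_1),\dots,(c_k,\ell_k)),$$
where the $c_i$ are nodes. A solution assigns a run $\rho_c$ to each node $c$ so that $(\rho_{c_1}[\ell_1],\dots,\rho_{c_k}[\ell_k])$ is $\beta$-compatible for every link.

Take the constraints of $J$ as nodes. If $v$ occupies a port $(\beta,i,\ell)$ of $c$, call $(c,\ell)$ an *$i$-occurrence* of $v$. For every $v$ and $i$, add one more $i$-occurrence, at moment $0$ of a fresh node with the empty timeline. For each $v$, create a link for every way of choosing one $i$-occurrence for each $i$.

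A solution of $J$ gives a solution of this network, since sides are non-empty subsets of $\mathcal W$. Conversely, given a solution of the network, let side $i$ of $v$ consist of the windows at its $i$-occurrences. This is a box, and these boxes solve $J$.

*Removing short cycles.* Let $H$ be the incidence multigraph of nodes and links. A covering graph of $H$ is again a network, and it is solvable exactly when $H$ is. Indeed, solutions lift to the cover, and they descend by intersecting the runs in each fibre.

Suppose that $H$ has girth at least $\gamma$, where initially $\gamma=2$. Name its edges by distinct integers in $[1,n]$, and let $q=2\gamma n^{2\gamma}+1$. Take the cover with fibres $\mathbb Z_q^{2\gamma}$ in which an edge $e$ from a node $c$ to a link $\lambda$ lifts to the edges
$$(c,z)\ \text{to}\ \bigl(\lambda,\,z+(e,e^2,\dots,e^{2\gamma})\bigr).$$

A cycle of length less than $2\gamma$ in the cover projects to a closed walk that never immediately reverses an edge. Let $m_e$ be the signed number of times this walk traverses $e$. For $1\le i\le2\gamma$, the sum $\sum_e m_ee^i$ vanishes modulo $q$, and hence in $\mathbb Z$. By the Vandermonde determinant, all $m_e$ are zero, so each edge of the walk is used at least twice. But the walk contains a cycle, so its length is at least $2\gamma$, a contradiction.

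Let $\kappa\ge2$ bound the number of variables in a block. After a constant number of such covers, the girth exceeds $2\kappa$.

*Synchronising links.* Let $T\ge1$ bound the absolute values of the moments in links. Let $n_0$ bound the total number of IDB atoms that the windows of all links can contain. Put $Z=2(n_0+1)T$.

Form a new network with nodes $(c,z)$ for $|z|\le Z$, where $(c,z)$ has the timeline of $c$ shifted by $z$. For each link $\lambda$ as above and each $|z|\le Z-T$, add a link $(\lambda,z)$ that joins the nodes $(c_i,z-\ell_i)$, all at moment $z$. The projection to the old network is locally injective, so the girth does not decrease. Solutions lift by shifting.

Conversely, take a solution of the new network. For $0\le j\le n_0+1$, let $\rho_c^j$ be the intersection of the runs of the nodes $(c,z)$ with $|z|\le2jT$, each shifted back by $z$. These runs decrease with $j$. So, for some $j\le n_0$, the families $\rho^j$ and $\rho^{j+1}$ have the same windows at all links.

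For a link $\lambda$, intersect the window tuples of the links $(\lambda,z)$ with $|z|\le(2j+1)T$. The result is compatible, and it lies between the window tuples of $\rho^{j+1}$ and $\rho^j$ at $\lambda$. It therefore equals both, and $\rho^j$ solves the old network.

*The database.* Take the nodes of the synchronised network as objects, with their timelines. On the nodes of each link $(\lambda,z)$, which are distinct, put a copy of $\mathcal D_\beta$ shifted by $z$. Every atom of a block has two distinct arguments, so the timelines are unchanged. If this database is consistent, its least model solves the network.

For the converse, it suffices to show that each match of a block lies within a single copy, since compatibility then ensures all vertical rules. Two distinct objects share at most one link. So a match assigns a unique link to each edge of the Gaifman graph of its block. If two consecutive edges of a cycle received different links, the incidence graph would have a cycle of length at most $2\kappa$. In a connected graph without a cut vertex, any two distinct edges lie on a common cycle. Hence all edges, and so all atoms of the match, belong to one link.

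Each construction has polynomial size and needs only first-order definitions and arithmetic on numbers of logarithmic length. The reduction is therefore in uniform $\mathrm{AC}^0$. ∎

## B Proofs for Section 4

*Proof of Lemma 11.* Monotonicity follows by restricting the deleted paths to the subtree. Induction on $k$ gives the following observation.

> If a rooted tree consists of a top part of rank at most $k$, from which subtrees of rank at most $s$ hang, then its rank is at most $k+s$.

This proves the claim about attaching leaves; if the root is a new leaf, prepend it to the first path. A rooted tree with $n$ childless nodes has rank at most $n$, which proves the claim about paths.

For the last claim, choose a root and use induction on $r$. Lift the first deleted path of the contracted tree to a path from the root that meets exactly the parts on it. Each remaining subtree consists of a possibly empty piece of one of these parts, with subtrees of rank at most $(r-1)(k+1)$ hanging from it. By the observation, the total rank is at most $1+k+(r-1)(k+1)=r(k+1)$. ∎

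*Proof of Lemma 13.* We localise at a minimal idempotent, an idea from tame congruence theory [11].

The binary operations of $\mathcal C$ form a finite monoid $F$ under $(st)(x,y)=s(x,t(x,y))$. Its identity is $y$. Its zero is $x$, which we write as $0$. Put $\alpha(x,y)=f(\{x,y\})$. Let $e_0$ be the idempotent power of $\alpha$ if that power is non-zero, and the identity of $F$ otherwise.

Among the non-zero idempotents $e$ with $e=e_0ee_0$, choose one for which $M=eFe$ is smallest. Write $1$ for $e$, the identity of $M$. By minimality, $0$ and $1$ are the only idempotents of $M$, so each element of $M$ is a unit or is nilpotent.

The non-units form an ideal $N$. A sufficiently long product of elements of $N$ has two equal prefixes, so this prefix absorbs every power of a nilpotent element and is $0$. Let $n\ge1$ be least with $N^n=\{0\}$. Choose $z\ne0$ in $N^{n-1}$, taking $z=1$ if $n=1$. Then $Nz=\{0\}$.

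Each $(k+1)$-ary $p\in\mathcal C$ induces an operation on $M$:
$$\tilde p(s_1,\dots,s_k)=e\cdot p\bigl(x,s_1(x,y),\dots,s_k(x,y)\bigr).$$
The induced operations are closed under composition, and they include the projections and left multiplication by any element of $M$. They satisfy
$$\tilde p(s_1t,\dots,s_kt)=\tilde p(s_1,\dots,s_k)\,t\qquad(t\in M).\tag{3}$$
Call a binary induced operation $q$ *conjunctive* if $q(1,1)$ is a unit and $q(1,0),q(0,1)\in N$.

*A conjunctive operation exists.* Suppose not. The operation induced by $(x,y_1,y_2)\mapsto f(\{y_1,y_2\})$ takes the value $1$ at $(1,1)$, and the value $u=e\alpha e$ at $(1,0)$ and $(0,1)$. So $u$ is a unit. Multiply the operation induced by $f(\{x,y_1,y_2\})$ on the left by $u^{-1}$. This gives an induced operation $o$ with
$$o(1,0)=o(0,1)=o(1,1)=1.$$

Suppose that, for some induced $q$, the value $q(1,0)$ is a unit while $\nu=q(1,1)$ lies in $N$. After a left multiplication we may assume that $q(1,0)=1$. Put
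$$d(s,t)=q(o(s,t),t),\qquad d'(s,t)=d(s,d(s,t)).$$
Then $d(1,0)=1$ and $d(0,1)=d(1,1)=\nu$. Using (3), we obtain
$$d'(1,0)=\nu,\qquad d'(0,1)=d(0,\nu)=\nu^2,\qquad d'(1,1)\,z=d(1,\nu)\,z=d(z,0)=z\ne0.$$
Since $Nz=\{0\}$, the element $d'(1,1)$ is a unit. So $d'$ is conjunctive, a contradiction. The same argument applies with the two arguments of $q$ exchanged.

Thus, for every binary induced $q$, the value $q(1,1)$ is a unit if and only if $q(1,0)$ or $q(0,1)$ is a unit. It follows that
$$K=\{s\in F: ese\text{ is a unit of }M\}$$
satisfies (C2) and (C3). It contains $y$ and not $x$, so it is a prime cut. This contradicts the hypothesis.

*Construction of $j$.* Take a conjunctive $q$, normalised so that $q(1,1)=1$. Compose it along a complete binary tree of depth $n$. This gives an induced operation $\tilde p$ of arity $k=2^n$ with $\tilde p(1,\dots,1)=1$. By (3), its value on a tuple with one entry $1$ and all other entries $0$ is a product of $n$ factors, each equal to $q(1,0)$ or $q(0,1)$. This value is therefore $0$. Hence
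$$j(x;y_1,\dots,y_k)=e\bigl(x,p(x,e(x,y_1),\dots,e(x,y_k))\bigr)$$
satisfies (1) and $j(x;y,\dots,y)=e(x,y)$.

Since $e$ is a non-zero idempotent, there are $a\ne b$ in $B$ with $e(a,b)=b$. This gives the first part of (2). For the second part, suppose that $\alpha(a,b)=a$.

- If $e_0$ is a power of $\alpha$, then $e_0(a,b)=a$. But $e=e_0e$ gives $e_0(a,b)=b$.
- Otherwise $\alpha$ is nilpotent. But $\alpha(b,a)=a$ by symmetry, so every power of $\alpha$ maps $(b,a)$ to $a$, whereas $0$ maps it to $b$.

Both cases are contradictory, so $f(\{a,b\})\ne a$. ∎
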